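# One Score for All Capacities: Tight Bounds for Cutoff Policies in the Allocation of Scarce Societal Resources

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much of the value of a dual-price policy can be retained by a single triage score. The score is designed from the treatment effects of $m$ resource types before their capacities are known, and only its cutoffs are adjusted afterwards. If resources must go to the highest scorers, as in current homeless services, the best guarantee lies between $1/(2m)$ and $1/m$ of the optimal gain. If each resource may go to any one interval of scores, the best guarantee is $\Theta(1/\sqrt m)$. This bound has no logarithmic factor and no dependence on the range of effects or capacities. The same score simulates every policy, resource by resource, within this factor. Retaining a constant fraction requires exponentially many intervals. For fixed $m\ge2$ and $B$ intervals per resource, the optimal additive loss is $\Theta(B^{-2/(m-1)})$. We extend the square-root guarantee to statistical parity in allocation.

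## 1. Introduction

We consider an agency that distributes several types of scarce resources by giving each individual one number and comparing it with cutoffs. Housing allocation in Los Angeles is the motivating case. The VI-SPDAT survey yields a score from 0 to 17. High scorers are directed to permanent supportive housing, middle scorers to rapid rehousing, and low scorers to services only.

Tang et al. (2023) observe that this score is not fitted to outcomes and that its cutoffs are not fitted to supply. Their dual-price queuing policy estimates one outcome per resource, subtracts a price, and waitlists each individual for the best net option. In their experiments, the rate of positive outcomes is 54.25% with no treatment, 59.80% with learned VI-SPDAT cutoffs, and 62.53% with dual prices. The cutoffs thus retain about two thirds of the gain.

This comparison leaves a question open. *Is the loss due to this particular score, or to using only one score?* For a single known capacity vector the question is trivial, since the optimal assignment can itself serve as the score. A triage instrument, however, stays in use while supply changes, and Tang et al. report that capacities moved even between their training and test periods. A dual-price policy absorbs such changes by keeping its estimates and moving its prices. The corresponding requirement for a score is to keep the score and move its cutoffs. We determine what that requirement costs.

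### 1.1. Contributions of the Paper

- For cutoffs of the VI-SPDAT form, we determine the optimal guarantee within a factor of two (Theorem 1). With three resource types, even the best score may retain only a third of the gain.
- Our main result concerns policies that give each resource one freely placed interval of scores. We prove that one score achieves order $1/\sqrt m$ for all capacity vectors simultaneously (Theorem 2), and that this order is optimal (Theorem 3).
- We show that a constant guarantee needs $2^{\Omega(m)}$ intervals, or $\Omega(m)$ features in a linear dual-price policy (Proposition 1). For fixed $m$, we find the exact rate at which more intervals close the gap (Theorem 4).
- We extend Theorem 2 to constraints on group allocation rates (Corollary 1).

These are worst-case results for a known population. Theorem 2 is an existence result, its constant is not optimized, and we do not give an efficient algorithm for its score.

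### 1.2. Related Works

**Data-Driven Allocation of Public Resources.** Bertsimas et al. (2013) fit kidney allocation scores using dual variables. Haghi et al. (2026) train outcome models through dual prices, and Lee et al. (2026) study housing queues driven by a risk score. Chiappori et al. (2017) give conditions under which optimal transport to a given one-dimensional target has a nested structure. We know of no earlier guarantee for one score across all capacity vectors.

**Universal Approximation and Connected Division.** Fixing one order before the instance is revealed follows Platzman and Bartholdi (1989) and Jia et al. (2005). Square-root bounds are known for approximating a submodular function everywhere (Goemans et al. 2009) and for the price of fairness with connected pieces of a cake (Aumann and Dombb 2015). The former approximates values rather than allocations. In the latter, the order of the cake is given and pieces have no size limits.

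**Matching with Limited Information.** The closest result is that of Dobzinski et al. (2014), who identify the exponent $1/2$ for matching when each participant sends one short message. Proposition 1 is in that spirit. Theorem 3 removes its logarithm by exploiting intervals, with an argument inspired by the disperser bounds of Radhakrishnan and Ta-Shma (2000). Theorem 2 must additionally produce disjoint intervals and handle arbitrarily many scales of effects and capacities.

Our constructions borrow simultaneous eating (Bogomolnaia and Moulin 2001), multilevel interval decompositions (Bentley and Maurer 1980), and paths with few crossings (Chazelle and Welzl 1989). Combining small cells with few crossings is an idea used by Matoušek (1996).

### 1.3. Organization and Notation

Section 2 formulates the problem, Section 3 states the guarantees, and Section 4 treats fairness. Proofs are in the online appendix.

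*Notation.* We write $[m]=\{1,\dots,m\}$, $|I|$ for the length of an interval, and $\mathbb 1[\cdot]$ for an indicator. Logarithms are natural unless marked otherwise. All functions are measurable, and null sets of individuals are ignored.

## 2. Problem Statement, Problem Formulation, and Assumptions

### 2.1. Problem Statement and Problem Formulation

An individual has covariates $X\in\mathcal X$. The *gain* from resource $t\in[m]$ is the conditional treatment effect $v^t(x)=\mathbb E[Y^t-Y^0\mid X=x]$. Treatment $0$ is no treatment, so $v^0=0$.

A policy is a map $\pi:\mathcal X\to[0,1]^m$ with $\sum_t\pi^t\le1$. Its *loads* and gains are
$$a^t=\mathbb E[\pi^t(X)],\qquad y^t=\mathbb E[\pi^t(X)v^t(X)].$$
For capacities $b\in[0,1]^m$, let
$$z^\star(b)=\max_\pi\Big\{\sum_{t}y^t:\ a^t\le b^t\ \ \forall t\in[m]\Big\}.$$
This is the policy design problem of Tang et al. (2023), with the constant $\mathbb E[Y^0]$ subtracted.

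**Definition 1 (Cutoff policies).** A *score* is a function $s:\mathcal X\to\mathbb R$. A *$B$-band policy* assigns each resource at most $B$ intervals, called bands, with all bands pairwise disjoint. An individual receives $t$ exactly when $s(x)$ lies in a band of $t$. A 1-band policy is *stacked* if every treated individual outscores every untreated one.

These policies can be run online with one first-come first-served queue per resource. VI-SPDAT thresholding is a stacked policy.

Let $z_s^B(b)$ be the supremum of the total gain over $B$-band policies with loads at most $b$. The best guarantee for one score is
$$\alpha_B(m)=\inf_{\text{instances}}\ \sup_s\ \inf_{b:\,z^\star(b)>0}\ \frac{z^B_s(b)}{z^\star(b)},$$
where instances satisfy Assumption 1 below. Define $\alpha_{\rm stack}(m)$ in the same way for stacked policies.

### 2.2. Assumptions

**Assumption 1.** The law of $X$ has no atoms, and the gains are bounded and nonnegative.

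For discrete covariates, a lottery number can be appended to $X$. Nonnegativity says that no resource is harmful on average given the covariates. Remark 1 shows that it is needed.

The next assumption, taken from Tang et al., is used only in Theorem 4(i).

**Assumption 2.** The conditional mean outcomes and their pairwise differences are bounded and continuously distributed.

Under Assumption 2, the first theorem of their online appendix states that $z^\star(b)$ is attained by a dual-price policy. Such a policy assigns the smallest $t\in\{0,\dots,m\}$ that maximizes $v^t(x)-\mu^t$, for suitable prices $\mu$.

## 3. Single-Score Policies: Guarantees and Limits

### 3.1. Stacked Cutoffs

**Theorem 1.** For every $m\ge1$,
$$\frac1{2m}\le\alpha_{\rm stack}(m)\le\frac1m\le\alpha_1(m).$$

For the first inequality, all resources simultaneously draft the remaining individuals who benefit most from them, and the score is the draft order. The order of resources in the stack depends on the capacities. The upper bound also applies when that order is fixed in advance.

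### 3.2. One Band per Resource

Allowing gaps between bands changes the order of the guarantee.

**Theorem 2.** Under Assumption 1, there is a score with the following property. For every policy with loads $a$ and gains $y$, there is a lottery over 1-band policies, each with loads at most $a$, whose expected gain from every resource $t$ is at least
$$\frac{y^t}{173\lceil\sqrt m\rceil}.$$
In particular, $\alpha_1(m)\ge1/(173\lceil\sqrt m\rceil)$.

The score consists of a common list, in draft order, and one reserved list per resource. The idea is that a resource whose beneficiaries fill at least a $1/\sqrt m$ share of some stretch of the common list can take a band there. On average, an individual is a rarer beneficiary than this for only about $\sqrt m$ resources, so a $1/\sqrt m$ share can be reserved for each of them.

The difficulty is that the relevant stretches depend on the capacities and can occur at arbitrarily many scales. We choose the reservations by a separation argument, which supplies one measure against which rarity is judged at all scales.

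**Theorem 3.** If $m\ge4B$, then $\alpha_B(m)\le27/\lfloor\sqrt{m/(4B)}\rfloor$. Consequently, for every fixed $B$,
$$\alpha_B(m)=\Theta(1/\sqrt m).$$

Given a score, the proof finds about $\sqrt{m/B}$ resources whose useful bands compete for the same few places, and supplies only those resources.

### 3.3. More Bands and More Features

**Proposition 1.**

(i) For all $B$, we have $\alpha_B(m)\le e\sqrt{\log(2mB+1)/m}$.

(ii) For $1\le d\le m$, there is an instance with the following property. For any feature map $\phi:\mathcal X\to\mathbb R^d$, there is a $b$ with $z^\star(b)>0$ at which every feasible dual-price policy with outcome estimates affine in $\phi$ gains at most $e\sqrt{d\log(em/d)/m}\;z^\star(b)$. The coefficients and prices may depend on $b$.

Thus the $m$ estimated effects of a dual-price policy cannot in general be compressed into $o(m)$ linear features. When there are few resource types, however, additional bands are effective.

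**Theorem 4.** For each $m\ge2$ there are constants $c_m,C_m>0$ such that, for every $B$:

(i) If Assumptions 1 and 2 hold and gains lie in $[0,1]$, some score satisfies $z^\star(b)-z_s^B(b)\le C_mB^{-2/(m-1)}$ for all $b$.

(ii) If $v(X)$ is uniform on $[0,1]^m$, every score satisfies $z^\star(b)-z_s^B(b)\ge c_mB^{-2/(m-1)}$ for some $b$.

For the three housing types in Los Angeles, the optimal worst-case loss is therefore $\Theta(1/B)$.

## 4. Fairness Extensions

The fair policies of Tang et al. adjust prices by protected group. The analogue for a score is to use group-specific bands. Let $G$ be a protected feature with finitely many values.

**Corollary 1.** Under Assumption 1, there is a score with the following property. For every policy $\pi$, one can choose one band per resource in each group, and give out leftover units by a score-blind lottery among the group's untreated members, so that:

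(i) every allocation rate $\mathbb E[\pi^t(X)\mid G=g]$ is unchanged;

(ii) every group retains at least $1/(173\lceil\sqrt m\rceil)$ of its gain under $\pi$.

Statistical parity in allocation and minority prioritization in allocation are therefore inherited exactly. Statistical parity in outcomes need not be.

# Online Appendix

## EC.1. The Draft Order

Give $\Omega=[0,1)\times[m]$ the uniform probability measure. For $\omega=(u,\ell)$, call $u$ the *position* and $\ell$ the *label*. Fix $\eta>0$, and let $\tilde v^t$ be $v^t$ rounded down to an integer power of $1+\eta$, with zero unchanged.

**Lemma EC.1.** There is a map $x\mapsto(\omega,\xi)$ under which $X$ becomes uniform on $\Omega\times[0,1]$, the vector $\tilde v$ depends only on $\omega$, and
$$\tilde v^t(u,t)\ge\tilde v^t(u',\ell)\qquad\forall t,\ell,\ \ \forall u\le u'.\tag{EC.1}$$

*Proof.* Call each value $\kappa$ of $\tilde v(X)$ with probability $P_\kappa>0$ a type. There are countably many types, and their probabilities sum to one. Since gains are bounded, every nonempty set of types contains a maximizer of each coordinate.

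A *schedule* of length $\tau$ consists of type-valued functions $\kappa_1,\dots,\kappa_m$ on $[0,\tau)$. At time $u$, resource $t$ consumes type $\kappa_t(u)$ at rate $1/m$. We require that no type is consumed beyond $P_\kappa$, and that $\kappa_t(u)$ maximizes coordinate $t$ among the types not yet exhausted at time $u$.

A schedule with $\tau<1$ can be extended. Each resource picks a best unexhausted type and consumes it for a time shorter than the least remaining mass among these picks. The union of a chain of schedules is a schedule, because it is the union of a countable subchain. Zorn's lemma therefore gives a schedule of length one, which exhausts every type.

Give $(u,\ell)$ the type $\kappa_\ell(u)$. A type consumed at $u'$ was available at every $u\le u'$, which proves (EC.1). The points of type $\kappa$ form a set $\Omega_\kappa$ of measure $P_\kappa$. The law of $X$ given $\kappa$ is atomless, so some map sends it to the uniform law on $\Omega_\kappa\times[0,1]$. Combining these maps proves the lemma. ∎

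When constructing scores in Sections EC.2 and EC.3, we work on $\Omega\times[0,1]$ and write $v$ for $\tilde v$. Scores there pull back to deterministic functions of $x$. Conditioning on $\omega$ turns any policy into a policy on $\Omega$ with the same loads and rounded gains. The reduction thus costs a factor of at most $1+\eta$.

For a function $f$ on $\Omega$ and a set $C\subseteq[0,1)$, write $\langle f\rangle_C=\int_\Omega f\,\mathbb 1[u\in C]$. Let $f_t(u)=v^t(u,t)$. By (EC.1), $f_t$ is nonincreasing, and every policy satisfies
$$\langle\pi^tv^t\rangle_{[r,1)}\le a^tf_t(u)\qquad\forall u<r.\tag{EC.2}$$

## EC.2. Proof of Theorem 1

*First inequality.* Use the score $-u$. Given a policy, relabel the resources so that $a^1\le\dots\le a^m$. Let $A_t=a^1+\dots+a^t\le1$ and $A_0=0$. For $j=0,\dots,m-1$, let $\sigma_j$ be the stacked policy that gives each $t>j$ the positions $[A_{t-1}-A_j,\,A_t-A_j)$.

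As $j$ decreases from $t-1$ to $0$, the band of $t$ starts at $[0,a^t)$ and moves right in steps of at most $a^t$. These bands cover $[0,A_t)$. A uniformly random $j$ therefore gives $t$ an expected gain of at least $\frac1m\langle\pi^tv^t\rangle_{[0,A_t)}$.

Counting only individuals with label $t$ and using (EC.2), policy $\sigma_0$ gives $t$ at least
$$\frac1m\int_{A_{t-1}}^{A_t}f_t\ \ge\ \frac1m\langle\pi^tv^t\rangle_{[A_t,1)}.$$
An equal mixture of the two choices gives each $t$ at least $y^t/(2m)$. Hence some $\sigma_j$ gains at least $\sum_ty^t/(2m)$. Now let $\eta\to0$.

*Second inequality.* Split the population into $m$ equal parts, where part $t$ gains $1$ from resource $t$ and nothing from the others. In scenario $t$, only resource $t$ is supplied, with capacity $1/m$, so $z^\star=1/m$.

Take any score and one feasible stacked policy per scenario. Their treated sets are nested, so their union has mass at most $1/m$. The $m$ gains therefore sum to at most $1/m$, and one of them is at most $1/m^2$.

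*Third inequality.* Use the score $\ell+u$, and give $t$ the individuals with label $t$ and $u<a^t$. The gain is $\frac1m\int_0^{a^t}f_t$. Since $v^t(u,\ell)\le f_t(u)$ and $f_t$ is nonincreasing, $y^t\le\int_0^{a^t}f_t$. Again let $\eta\to0$. ∎

## EC.3. Proof of Theorem 2

Let $K=\lceil\sqrt m\rceil$, so that $K\le m\le K^2$. For loads $a$ and weights $\gamma\in\mathbb R_+^m$, define
$$L(a,\gamma)=\max\Big\{\sum_t\gamma^t\langle v^t\rangle_{I_t}:\ I_t\subseteq[0,1)\text{ disjoint intervals},\ |I_t|\le a^t\Big\}.$$
We need two lemmas. The first turns fractional claims on cells into disjoint intervals.

**Lemma EC.2.** Partition $[0,1)$ into finitely many intervals of positive length, called cells. Suppose each $t$ has a family of at most $10K$ cells, of total length at most $Ka^t$. Let $\theta_{tC}\in[0,1]$ vanish outside this family and satisfy $\sum_t\theta_{tC}\le2K$ for every cell $C$. Then
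$$\sum_t\gamma^t\sum_C\theta_{tC}\langle v^t\rangle_C\le26K\,L(a,\gamma).$$

*Proof.* For $C$ in the family of $t$, put $\varphi_{tC}=\min\{1,a^t/|C|\}$. Then
$$\sum_C1/\varphi_{tC}\le\sum_C(1+|C|/a^t)\le11K.$$
We may therefore let each $t$ independently choose at most one cell, choosing $C$ with probability $\theta_{tC}/(11K\varphi_{tC})$.

Let $D_C$ be the sum of $\varphi_{tC}$ over the resources that choose $C$. Regard $C$ as a circle. Give these resources disjoint arcs of relative lengths $\varphi_{tC}/\max\{1,D_C\}$, and rotate the circle uniformly at random. If an arc is cut by the endpoint of $C$, keep its more valuable piece. This produces disjoint intervals with $|I_t|\le a^t$.

Suppose $t$ chooses $C$, and let $D'$ be the contribution of the other resources to $D_C$. Then $\max\{1,D_C\}\le1+D'$, and independence gives $\mathbb E[D']\le2/11$. By Jensen's inequality, the expected relative length of the arc of $t$ is at least $\frac{11}{13}\varphi_{tC}$.

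A uniformly rotated arc has expected value equal to its relative length times $\langle v^t\rangle_C$, and at least half of that value is kept. Thus
$$\mathbb E\langle v^t\rangle_{I_t}\ge\sum_C\frac{\theta_{tC}}{11K\varphi_{tC}}\cdot\frac{11\varphi_{tC}}{13}\cdot\frac{\langle v^t\rangle_C}2=\frac1{26K}\sum_C\theta_{tC}\langle v^t\rangle_C.$$
Multiply by $\gamma^t$ and sum over $t$. ∎

The second lemma chooses the reservations. Let
$$\mathcal H=\Big\{h:\Omega\to[0,1]^m:\ \sum_th_t\le K\Big\}.$$
For a policy with loads $a$, define the *reach* of $t$ as $r^t=\min\{1,Ka^t\}$.

**Lemma EC.3.** There is an $h\in\mathcal H$ such that, for every policy $\pi$ and every $\gamma\in\mathbb R^m_+$,
$$\sum_t\gamma^t\langle\pi^tv^t\rangle_{[0,r^t)}\le4\sum_t\gamma^t\langle h_tv^t\rangle_{[0,r^t)}+78K\,L(a,\gamma).\tag{EC.3}$$

*Proof.* **Step 1 (Separation).** The set $\mathcal H$ is convex and weakly compact in $L^2$. The slack in (EC.3) is affine and weakly continuous in $h$. By compactness, it suffices to satisfy (EC.3) for finitely many scenarios $(\pi_i,\gamma_i)$.

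The attainable slack vectors for these scenarios form a compact convex set. If this set missed the nonnegative orthant, some nonnegative combination of the slacks would be negative for every $h$. The coefficients of this combination can be absorbed into the $\gamma_i$, because (EC.3) is homogeneous in $\gamma$.

It therefore suffices, for any finite family of scenarios, to find an $h$ satisfying the *sum* of their inequalities.

**Step 2 (Choice of $h$).** Define
$$\lambda_t(u)=\sum_i\gamma_i^t\,\mathbb 1[u<r_i^t],\qquad F_t(\omega)=\lambda_t(u)v^t(\omega).$$
Each $\lambda_t$ is a nonincreasing, right-continuous step function. Set $h_t(\omega)=1$ for the $K$ largest values $F_t(\omega)$, breaking ties by index, and set $h_t(\omega)=0$ otherwise. Let
$$p=\frac1K\sum_th_tF_t,\qquad R=K\int_\Omega p=\sum_{i,t}\gamma_i^t\langle h_tv^t\rangle_{[0,r_i^t)}.$$
Since $p$ is the average of the $K$ largest values,
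$$(1-h_t)F_t\le p.\tag{EC.4}$$

**Step 3 (Cells).** Fix a scenario $i$, and ignore resources with $\gamma_i^t=0$ or $a_i^t=0$. Let $J=\lfloor\log_2K\rfloor+1$ and
$$\lambda^*_{it}=\sum_{i'}\gamma_{i'}^t\,\mathbb 1[r_{i'}^t\ge r_i^t]>0.$$
We have $\lambda_t\ge\lambda^*_{it}$ on $[0,r_i^t)$. The *windows* of $(i,t)$ are the consecutive, possibly empty, intervals
$$\{u<r_i^t:\ 2^j\lambda_{it}^*\le\lambda_t(u)<2^{j+1}\lambda_{it}^*\},\qquad j=0,\dots,J-1.$$

The endpoints of all windows in scenario $i$ cut $[0,1)$ into at most $m(J+1)+1\le K^2(J+2)$ intervals. Call these the level-3 cells, and let $n=\lceil(K^2(J+2))^{1/3}\rceil$. Merge consecutive groups of $n$ level-3 cells into level-2 cells, and consecutive groups of $n$ level-2 cells into level-1 cells. The last group may be smaller in each case. There are at most $n$ level-1 cells.

Partition each window into the maximal cells that it contains, and call these the *cells of $(i,t)$*. At most two cells on any level overlap a window without being contained in it. Hence each window uses at most $2n$ cells per level.

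Since $J^3(J+2)\le64\cdot2^{J-1}\le64K$ and $J\le K$,
$$nJ\le K^{2/3}J(J+2)^{1/3}+J\le5K.$$
Thus $(i,t)$ has at most $10K$ cells on each level. Their total length is at most $r_i^t\le Ka_i^t$.

Call a cell $C$ *sparse for $t$* if $\langle F_t\rangle_C<\langle p\rangle_C/K$.

**Step 4 (Three parts charged to $R$).** The summed left side of (EC.3) is the total weight of the triples $(i,t,\omega)$ with $u<r_i^t$, where the weight has density $\gamma_i^t\pi_i^t(\omega)v^t(\omega)$. For fixed $(t,\omega)$, these densities sum to at most $F_t(\omega)$. We bound three parts of the total.

(a) *Triples with $h_t=1$.* Their weight is at most $\int\sum_th_tF_t=R$.

(b) *Triples with $h_t=0$ and $u$ outside the windows of $(i,t)$.* Here $\lambda_t(u)\ge2^J\lambda^*_{it}>K\lambda^*_{it}$. For fixed $(t,u)$, choose among these scenarios an $i_0$ with the smallest reach $r^t_{i_0}$. Their weights $\gamma_i^t$ sum to at most $\lambda^*_{i_0t}<\lambda_t(u)/K$. By (EC.4), this part has weight at most
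$$\frac1K\sum_t\int(1-h_t)F_t\le\frac{mR}{K^2}\le R.$$

(c) *Triples with $u$ in a cell of $(i,t)$ that is sparse for $t$.* Fix $t$, and let $S_t$ be the union of these cells over all scenarios. A finite family of intervals has a subfamily with the same union that covers each point at most twice. Therefore $\langle F_t\rangle_{S_t}\le\frac2K\int p$. Summing over $t$ bounds this part by $2mR/K^2\le2R$.

**Step 5 (The remaining part).** Fix one scenario and one level, and drop the index $i$. For a cell $C$ of $t$ on this level that is not sparse for $t$, set
$$\theta_{tC}=\frac{\langle\pi^t(1-h_t)v^t\rangle_C}{\langle v^t\rangle_C}\in[0,1],$$
with $0/0=0$. Set all other $\theta_{tC}$ to zero.

Suppose $\theta_{tC}>0$. Since $C$ lies in a window, there is a $\Lambda>0$ with $\Lambda\le\lambda_t<2\Lambda$ on $C$. Inequality (EC.4) and the fact that $C$ is not sparse give
$$\Lambda\langle\pi^t(1-h_t)v^t\rangle_C\le\langle\pi^tp\rangle_C,\qquad2\Lambda\langle v^t\rangle_C\ge\langle p\rangle_C/K>0.$$
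Hence $\theta_{tC}\le2K\langle\pi^tp\rangle_C/\langle p\rangle_C$. Because $\sum_t\pi^t\le1$, we obtain $\sum_t\theta_{tC}\le2K$.

Lemma EC.2 now bounds the remaining weight on this level by $26K\,L(a,\gamma)$. Summing over the three levels and all scenarios, and adding Step 4, bounds the total by
$$4R+78K\sum_iL(a_i,\gamma_i).$$
This is what Step 1 requires. ∎

*Proof of Theorem 2.* Take $h$ from Lemma EC.3. Using $\xi$, place an individual $\omega=(u,\ell)$:

- on the common list $0$ with probability $1/2$;
- on the reserved list $t\in[m]$ with probability $\frac14\mathbb 1[\ell=t]+\frac1{4K}h_t(\omega)$;
- on list $m+1$ otherwise.

The score is the list number plus $u$. Fix $\pi$ and $\gamma$, and consider two 1-band policies.

The first gives $t$ the members of list $t$ with $u<r^t$. Its load is at most $r^t/(4m)+r^t/(4K)\le a^t$. If $r^t<1$, then $r^t=Ka^t$, and (EC.2) yields
$$\frac1m\int_0^{r^t}f_t\ge\frac Km\langle\pi^tv^t\rangle_{[r^t,1)}\ge\frac1K\langle\pi^tv^t\rangle_{[r^t,1)}.$$
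This inequality is trivial if $r^t=1$. The weighted gain $V_1$ of the first policy therefore satisfies
$$4KV_1\ge\sum_t\gamma^t\Big(\langle\pi^tv^t\rangle_{[r^t,1)}+\langle h_tv^t\rangle_{[0,r^t)}\Big).$$

The second policy uses intervals attaining $L(a,\gamma)$ on the common list. Its loads are at most $a$, and its weighted gain is $V_2=L(a,\gamma)/2$. By (EC.3),
$$\sum_t\gamma^ty^t\le16KV_1+156KV_2\le172K\max\{V_1,V_2\}.\tag{EC.5}$$

The score is bounded and atomless, so loads and gains are continuous in the band endpoints. The gain vectors of 1-band policies with loads at most $a$ thus form a compact set. If no point of its convex hull dominated $y/(172K)$, a separating hyperplane would give a $\gamma\ge0$ that violates (EC.5). Taking $\eta=1/172$ completes the proof. ∎

## EC.4. Proofs of Theorem 3 and Proposition 1

The instances below have binary gains. An independent continuous covariate makes $X$ atomless.

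*Proof of Theorem 3.* Let $k=\lfloor\sqrt{m/(4B)}\rfloor$, $n=kB$, and $M=4nk\le m$. Let $v^1,\dots,v^M$ be independent Bernoulli$(1/k)$ variables, and let the other gains be zero.

Fix a score. Breaking its ties at random and passing to quantiles only enlarges the set of band policies. We may thus assume that the score $U$ is uniform on $[0,1]$.

**Step 1 (An information budget).** For each $t\le M$, cut $[0,1]$ into $n$ consecutive *tiles*, each with probability $1/n$ given $v^t=1$. Each tile carries gain $1/(kn)$ for resource $t$. Let their lengths be $w_{t1},\dots,w_{tn}$, and put
$$D_t=\sum_j\log\frac1{nw_{tj}}=\sum_j\psi(nw_{tj}),\qquad\psi(x)=x-1-\log x\ge0.$$

Let $Z$ be the interval containing $U$ in the common refinement of all these tilings. It takes at most $Mn$ values. Coarsening $Z$ to the tiles of $t$ bounds the mutual information from below:
$$I(v^t;Z)\ge\frac1k\,\mathrm{KL}\big(\mathbb P_{Z\mid v^t=1}\,\|\,\mathbb P_Z\big)\ge\frac{D_t}{kn}.$$
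By independence of the gains, $\sum_tI(v^t;Z)\le I(v;Z)\le\log(Mn)$. Hence the average of the $D_t$ is at most $\frac14\log(Mn)$.

**Step 2 (Pinning many resources with few marks).** Mark the points $j/(5n)$ for $j=1,\dots,5n$. Also mark the points of a Poisson process of intensity $5n$ on $[0,1]$. Call $t$ *pinned* if each of its tiles has a mark in its interior.

A tile of length $w>1/(5n)$ is always marked. Any other tile is marked with probability at least
$$1-e^{-5nw}\ge(1-e^{-1})5nw\ge e\,nw\ge e^{-\psi(nw)}.$$
Poisson counts in distinct tiles of $t$ are independent, so $t$ is pinned with probability at least $e^{-D_t}$. By Jensen's inequality, the expected number of pinned resources is at least
$$M(Mn)^{-1/4}=(64n^2k^3)^{1/4}\ge2k.$$

The probability of more than $10n$ Poisson points is at most $(e/4)^{5n}\le6^{-n}$. This event contributes at most $M6^{-n}\le k$ to the expectation. Some realization therefore has at most $15n$ marks and at least $k$ pinned resources.

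**Step 3 (The capacities).** Give capacity $1/k$ to each of $k$ pinned resources, and zero to all others. Consider the policy that assigns each individual a uniformly random supplied resource from which they benefit, if there is one. It is feasible by symmetry, so
$$z^\star(b)\ge1-(1-1/k)^k\ge1-e^{-1}.$$

A band of a pinned resource with $q$ marks in its interior overlaps at most $q+2$ tiles of that resource. The supplied resources have at most $kB=n$ bands, and these are disjoint. Their total gain is therefore at most
$$\frac{15n+2n}{kn}=\frac{17}k.$$
The claim follows from $17/(1-e^{-1})<27$. ∎

*Proof of Proposition 1.* Let $N=2mB+1$ in case (i) and $N=(em/d)^d$ in case (ii). We may assume that $q=\sqrt{(\log N)/m}\le1$. Let the gains be independent Bernoulli$(q)$ variables. In scenario $t$, only resource $t$ is supplied, with capacity $q$, so $z^\star=q$.

Choose a feasible policy of the stated form in each scenario. Let $Z\in\{0,1\}^m$ record the scenarios in which an individual is treated. In case (i), $Z$ is determined by $mB$ intervals on a line. In case (ii), it is determined by $m$ halfspaces in $\mathbb R^d$, which produce at most $\sum_{j\le d}\binom mj$ patterns. In both cases, $Z$ takes at most $N$ values.

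For each possible value $z$, let $W_z=\sum_tz_t\big(v^t-(e-1)q\big)$. Independence gives $\mathbb E[e^{W_z}]\le1$. Hence
$$\mathbb E[W_Z]\le\mathbb E\Big[\log\sum_ze^{W_z}\Big]\le\log N.$$
Since $\mathbb E[Z_t]\le q$, the $m$ gains sum to at most $(e-1)mq^2+\log N=emq^2$. One of them is at most $eq\cdot z^\star$. ∎

**Remark 1.** Theorem 2 fails if resources can be harmful. Let the gains be independent and equal to $1$ or $-2$ with equal probability, and use capacity $1/2$ in each scenario above. For $\beta=\log\frac{1+\sqrt5}2$ we have $\mathbb E[e^{\beta v^t}]=1$. The same argument with $W_z=\beta\sum_tz_tv^t$ bounds the 1-band ratio by $2\log(2m+1)/(\beta m)$.

## EC.5. Proof of Theorem 4

Implicit constants in this section depend only on $m$. We use the following theorem of Chazelle and Welzl (1989). For $m\ge2$, any $N$ points in $\mathbb R^m$ can be ordered so that every halfspace separates only $O(N^{1-1/m})$ consecutive pairs.

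*Part (i).* Fix an integer $n\ge1$. For each pair $0\le t<t'\le m$, cut the range $[-1,1]$ of $v^{t'}-v^t$ at all multiples of $1/n$ and at its $n$-quantiles. These $O(n)$ hyperplanes divide $[0,1]^m$ into $O(n^m)$ open cells. By Assumption 2, $v(X)$ almost surely lies in one of them. Within a cell, each gain varies by at most $1/n$.

Choose a point in each cell and number the cells in the order given by the cited theorem. The score is the cell number plus $v^1(x)$. It is continuously distributed.

Given $b$, take an optimal dual-price policy. Its decision is determined by the sides of the $O(1)$ hyperplanes $v^{t'}-v^t=\mu^{t'}-\mu^t$. Call a cell *split* if one of these hyperplanes meets it. Each hyperplane meets $O(n^{m-1})$ cells. Those cells lie between two consecutive parallel cuts, so their total mass is at most $1/n$.

Copy the dual-price policy on unsplit cells. Divide the score range of each split cell into at most $m+1$ intervals, with the masses that the policy gives to the treatments in that cell. The loads are unchanged. The loss is $O(n^{-2})$, because the split cells have mass $O(1/n)$ and gains vary by at most $1/n$ in each.

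Along the score, the treatment changes only within or next to a split cell, or between consecutive unsplit cells separated by one of the price hyperplanes. There are $O(n^{m-1})$ such changes. Choose $n$ of order $B^{1/(m-1)}$ so that at most $B$ bands are used. If $B$ is too small for any $n\ge1$, use the trivial loss bound of one.

*Part (ii).* Suppose a score loses less than $\varepsilon\le1$ for every $b$, and let $n=\lceil\varepsilon^{-1/2}\rceil$. For $t\in[m]$ and $j\in[n]$, supply only resource $t$, with capacity $1-j/n$. Let $A_{tj}$ be the treated set of a feasible $B$-band policy with loss at most $\varepsilon$. Let $E_{tj}$ be its symmetric difference with $\{v^t>j/n\}$.

Feasibility implies
$$\mathbb E\big[|v^t-j/n|\,\mathbb 1[E_{tj}]\big]\le\varepsilon.$$
Since $v^t$ is uniform, the left side is at least $\mathbb P(E_{tj})^2/4$. Thus $\mathbb P(E_{tj})\le2\sqrt\varepsilon$.

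Define $\hat v^t=\frac1n\sum_j\mathbb 1[A_{tj}]$. Then $\mathbb E|\hat v^t-v^t|\le1/n+2\sqrt\varepsilon\le3\sqrt\varepsilon$. By Markov's inequality, $\|\hat v-v\|_\infty\le6m\sqrt\varepsilon$ with probability at least $1/2$.

The vector $\hat v$ takes at most $2mnB+1\le5mB\varepsilon^{-1/2}$ values. Comparing volumes gives
$$5mB\varepsilon^{-1/2}\,(12m\sqrt\varepsilon)^m\ge\tfrac12.$$
Hence $\varepsilon=\Omega(B^{-2/(m-1)})$. ∎

## EC.6. Proof of Corollary 1

Apply Theorem 2 to the conditional population of each group of positive probability, and use the resulting score on that group. Given $\pi$, let $a_g^t$ be its loads in group $g$. Choose a 1-band policy in each group with loads $\tilde a_g^t\le a_g^t$ and with the total gain that the theorem guarantees.

The untreated share of the group satisfies
$$1-\sum_t\tilde a_g^t\ \ge\ \sum_t(a_g^t-\tilde a_g^t).$$
A score-blind lottery among these individuals can therefore restore every load to $a_g^t$. Since gains are nonnegative, this does not reduce any group's gain. ∎
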